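\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{geometry}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\renewcommand*{\P}{\mathbf{P}}
\newcommand*{\E}{\mathbf{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\x}{\mathbf{x}}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The number of facets of random polytopes\\ with vertices on convex surfaces}
\author{Claude}
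\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K\subset\R^n$, $n\ge3$, be a symmetric convex body of volume one, and let $K_N$ be the symmetric convex hull of $N>n$ independent points drawn from the cone measure on $\partial K$. We prove that the expected number of facets of $K_N$ is at most $n^C(2\pi n)^{n/2}N\,\E\abs{K_N}$, where $C$ is an absolute constant. Thus it grows at most linearly in $N$, with no smoothness or curvature assumption. For every $N$, the Euclidean ball attains this bound up to a power of $n$. If $\partial K$ contains no $(n-1)$-dimensional flat piece, we also prove the lower bound $(cn)^{n/2}N\,\E\abs{K_N}$. The expected number of facets is then $N\min\{n,\log(2N/n)\}^{n/2}$ up to a factor $C^n$. The upper bound $n^C(2\pi n)^{n/2}N$ also holds for the ordinary convex hull of points drawn from the cone measure of any centred convex body.
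\end{abstract}

\section{Introduction and main results}

\subsection{Motivation, background and overview}

A polytope with $N$ vertices in $\R^n$ can have of the order of $N^{\lfloor n/2\rfloor}$ facets. Random vertices do not by themselves prevent this, since points sampled from a moment curve span a cyclic polytope. Starting with R\'enyi and Sulanke \cite{RS}, much work has gone into showing that natural distributions produce far fewer facets.

For log-concave distributions there are now results that need no regularity. Pafis \cite{Pafis} determined, in fixed dimension, the order of all expected face numbers in terms of the wet part. Brazitikos and Pafis \cite{BP} bounded the expected number of facets by $C^nn^{(n-3)/2}N$ for $N\ge2n$. They also proved a lower bound $e^{-Cn}n^{n/2}$ for a suitably chosen $N$ that is exponential in $n$.

Less is known when the points lie on the boundary of a convex body $K$. For the ball, Buchta, M\"uller and Tichy \cite{BMT} showed that the expected number of facets is asymptotically linear in $N$, and Bonnet and O'Reilly \cite{BO} described the high-dimensional regimes. Linear growth extends to twice differentiable boundaries of positive curvature \cite{Stemeseder}, where central limit theorems are also available \cite{RSo}. For simple polytopes, Reitzner, Sch\"utt and Werner \cite{RSW} found the order $(\log N)^{n-2}$. Each of these results relies on an explicit description of the small caps of $K$.

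Prochno, Th\"ale and Turchi \cite{PTT} studied the random polytope $K_N$ generated by the cone measure of an \emph{arbitrary} isotropic body and estimated its isotropic constant. Since then, Klartag and Lehec \cite{KL} have shown that all isotropic constants are bounded. In \cite[Remark 4]{PTT} the estimate for the isotropic constant is compared with the expected number of facets of $K_N$. That comparison has to be restricted to smooth, positively curved bodies and to $N\to\infty$. This suggests the following question.
\begin{quote}
\emph{How many facets does $K_N$ have when the body, the dimension and the number of points are all arbitrary?}
\end{quote}
Even in fixed dimension $n\ge4$, we are not aware of a linear bound that covers all convex surfaces. For $n\ge3$ we shall prove
\begin{itemize}
\item[(i)] that for every symmetric $K$ the expected number of facets of $K_N$ is at most $n^C(2\pi n)^{n/2}N$, that this constant is optimal up to a power of $n$, and that the same holds for the ordinary convex hull when $K$ is centred;
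\item[(ii)] that for symmetric $K$ without $(n-1)$-dimensional flat pieces, and for all $N>n$, the expected number of facets is $N\min\{n,\log(2N/n)\}^{n/2}$ up to a factor $C^n$.
\end{itemize}

The argument of \cite{BP} combines the Blaschke--Petkantschin formula with an estimate for random simplices in hyperplane sections. It uses that sections of a log-concave measure are log-concave. A section of the cone measure, in contrast, lives on the rim of a cap, and its density depends on the slope of $\partial K$ along that rim. It can be concentrated on a tiny or almost flat part of the rim, so there is no useful lower bound for random simplices that holds in all sections.

We show that such degeneracies affect only a small proportion of the facets. To do so we keep $n-1$ vertices of a facet and resample the last one. Rotating a hyperplane about $n-1$ points is a familiar device in discrete geometry. Here it supplies, at a cost that is only polynomial in $n$, the non-degeneracy needed to apply Busemann's random simplex inequality.

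\medbreak

The results are stated in Sections \ref{sec:sym} and \ref{sec:gen}. Section \ref{sec:prelim} collects the tools, and Section \ref{sec:resample} contains the resampling estimate. The theorems are proved in Sections \ref{sec:proofsym} and \ref{sec:proofgen}.

\subsection{Main results I -- the symmetric case}\label{sec:sym}

We write $\abs{\,\cdot\,}$ for volume and $f_{n-1}(P)$ for the number of facets of a polytope $P\subset\R^n$, with $f_{n-1}(P)=0$ if $P$ has empty interior. If the origin is an interior point of a convex body $K$, the cone measure of $K$ is
\[
\mu_K(B)\coloneqq\frac{\abs{\{rx:x\in B,\ 0\le r\le1\}}}{\abs K},\qquad B\subset\partial K\text{ Borel}.
\]
We say that $K$ has \emph{no flat pieces} if $\partial K$ contains no $(n-1)$-dimensional convex set. Equivalently, $\mu_K$ vanishes on every hyperplane. All strictly convex bodies have this property.

\begin{theorem}\label{thm:sym}
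There are absolute constants $c,C\in(0,\infty)$ with the following property. Let $N>n\ge3$, let $K=-K\subset\R^n$ be a convex body, and let $K_N\coloneqq\conv\{\pm X_1,\ldots,\pm X_N\}$, where the $X_i$ are independent with distribution $\mu_K$.
\begin{itemize}
\item[(a)] One has
\[
\E f_{n-1}(K_N)\le n^C(2\pi n)^{n/2}\,N\,\frac{\E\abs{K_N}}{\abs K}.
\]
\item[(b)] If $K$ has no flat pieces, then
\[
\E f_{n-1}(K_N)\ge (cn)^{n/2}\,N\,\frac{\E\abs{K_N}}{\abs K}.
\]
\item[(c)] If $K$ is a Euclidean ball, then $(cn)^{n/2}$ in (b) can be replaced by $n^{-C}(2\pi n)^{n/2}$.
\end{itemize}
\end{theorem}

By (a) and (c), for each $N$ the ball minimizes the mean volume per facet, $\E\abs{K_N}/\E f_{n-1}(K_N)$, among symmetric bodies of given volume, up to a factor polynomial in $n$. Estimating $\E\abs{K_N}$ gives bounds that do not depend on $K$.

\begin{corollary}\label{cor:order}
In the setting of Theorem \ref{thm:sym}, put $q\coloneqq\min\{n,\log(2N/n)\}$. If $K$ has no flat pieces, then
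\[
(cq)^{n/2}N\le\E f_{n-1}(K_N)\le(Cq)^{n/2}N
\]
with absolute constants $c,C\in(0,\infty)$. The upper bound holds for every symmetric $K$.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:sym}(a) does not use \cite{KL}. The proof of (b) does, and (b) in turn implies that the isotropic constants $L_K$ of symmetric bodies are bounded. Indeed, for $N=n+1$ there are at most $2^n(n+1)$ facets, while $\E\abs{K_N}\ge(cL_K/\sqrt n)^n\abs K$ by \cite{MP}.
\end{remark}

\subsection{Main results II -- the general case}\label{sec:gen}

We now drop the symmetry of both the body and the hull. A convex body is \emph{centred} if its barycentre is the origin.

\begin{theorem}\label{thm:gen}
There are absolute constants $c,C\in(0,\infty)$ with the following property. Let $N>n\ge3$, let $K\subset\R^n$ be a centred convex body, and let $P_N$ be the convex hull of $N$ independent points with distribution $\nu$ on $\partial K$.
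\begin{itemize}
\item[(a)] If $\Lambda^{-1}\mu_K\le\nu\le\Lambda\mu_K$ for some $\Lambda\ge1$, then
\[
\E f_{n-1}(P_N)\le\Lambda^{2n}\,n^C(2\pi n)^{n/2}\,N.
\]
\item[(b)] If $\nu=\mu_K$, $K$ has no flat pieces and $N\ge17n$, then
\[
\E f_{n-1}(P_N)\ge(cn)^{n/2}\,N\,\frac{\E\abs{P_N}}{\abs K}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
If $K$ lies between the balls of radii $r$ and $R$ about the origin, then (a) applies to the normalized surface measure with $\Lambda=R/r$. For $\Lambda=1$ the constant in (a) is optimal up to a power of $n$, as one sees by letting $N\to\infty$ for the ball in Proposition \ref{prop:ratio}(c). The logarithmic growth found in \cite{RSW} shows that flat pieces cannot simply be allowed in (b).
\end{remark}

Since the bound is uniform in $K$, it survives degeneration of the body. Let $\varphi$ be a convex function on a convex domain in $\R^d$. Lift a finite subset of the domain to the graph of $\varphi$ and project the lower faces of its convex hull back to $\R^d$. This gives the \emph{regular subdivision} induced by $\varphi$. For $\varphi=\norm{\,\cdot\,}_2^2$ it is the Delaunay triangulation, whose expected size for uniform points in a ball was shown to be linear by Dwyer \cite{Dwyer}. For smooth, strictly convex $\varphi$ it is the Bregman--Delaunay triangulation of \cite{BNN}.

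\begin{corollary}\label{cor:delaunay}
Let $d\ge2$, let $\Omega\subset\R^d$ be a convex body and let $\varphi$ be any finite convex function on its interior. Consider a homogeneous Poisson process in $\Omega$ with $N\ge1$ points on average. The regular subdivision induced by $\varphi$ has, in expectation, at most $d^C(2\pi d)^{d/2}N$ cells of dimension $d$, where $C$ is an absolute constant.
\end{corollary}

\begin{remark}
We have not optimized the power of $n$, and we do not know whether the ball is exactly extremal as $N\to\infty$. Our results do not cover the symmetric hull of points on a non-symmetric body.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation and a reduction}

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants that may change from line to line. We put $\beta_n\coloneqq(2\pi n)^{n/2}$. The Minkowski functional and the support function of $K$ are $\norm{\,\cdot\,}_K$ and $h_K$. The symbol $\abs{\,\cdot\,}$ also denotes volume inside a hyperplane. We identify a vector $a$ with the functional $a(\cdot)=\ip{\cdot}{a}$.

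Call a convex body \emph{regular} if it is centred, has volume one and has a $C^2$ boundary of positive curvature. For such a body let
\[
p_K\coloneqq\min_{a\ne0}\,\abs{K\cap\{a>0\}}.
\]
Gr\"unbaum's lemma gives $p_K\ge1/e>1/3$, and $p_K=1/2$ if $K$ is symmetric. We refer to \cite{BGVV} for this and other standard facts about convex bodies and log-concave measures.

It suffices to prove Theorems \ref{thm:sym} and \ref{thm:gen} for regular bodies. To see this, normalize $\abs K=1$ and approximate $K$ by regular bodies $K^j$, symmetric if $K$ is. The radial functions converge uniformly, so $\mu_{K^j}\to\mu_K$ weakly. In Theorem \ref{thm:gen}(a) we use the radial projection of $\nu$ onto $\partial K^j$, which satisfies the hypothesis with constants $\Lambda_j\to\Lambda$. Couple the samples so that they converge almost surely. Then the expected volumes converge. The number of facets is lower semicontinuous \cite{EGK}, so the upper bounds pass to the limit by Fatou's lemma.

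If $K$ has no flat pieces, then almost surely any $n$ sample points are linearly independent and no hyperplane contains $n+1$ of them, whatever signs are attached in the symmetric case. The number of facets is locally constant at such a sample, and it is bounded in terms of $n$ and $N$. Hence the lower bounds pass to the limit as well.

\subsection{Geometry of convex bodies}

\begin{lemma}\label{lem:slab}
Let $U\subset\R^n$ be a bounded convex set of positive volume, and let $a$ be a linear functional with $s\coloneqq\sup_Ua>0$.
\begin{itemize}
\item[(a)] If $a\ge0$ on $U$, then $\abs{U\cap\{a\le\epsilon s\}}\le n\epsilon\abs U$ for all $\epsilon\in(0,1)$.
\item[(b)] One has $\sup_U\abs a\le ns\,\abs U/\abs{U\cap\{a>0\}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the smallest slab orthogonal to $a$ that contains $U$, and a subslab of relative width $\epsilon$ at one of its ends. Shrink $\overline U$ by the factor $1-\epsilon$ about one of its points at the opposite end. The image lies in $\overline U$ and misses the interior of the subslab. So the subslab contains at most the proportion $1-(1-\epsilon)^n\le n\epsilon$ of $U$. This gives (a).

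Part (b) is trivial if $a\ge0$ on $U$. Otherwise $\{0\le a\le s\}$ is such a subslab, of relative width at most $s/\sup_U\abs a$.
\end{proof}

The next lemma is the source of the constant $2\pi$.

\begin{lemma}\label{lem:busemann}
Let $L\subset\R^d$ be a star body and let $Y_1,\ldots,Y_d$ be independent with distribution $\mu_L$. Then $\E\abs{\det(Y_1,\ldots,Y_d)}\ge d!\,\abs L/\beta_d$.
\end{lemma}

\begin{proof}
Busemann's random simplex inequality says that for uniform points in a compact set of given volume, the expected absolute determinant is smallest for a ball centred at the origin; see \cite{Busemann} and, for non-convex sets, \cite{Pfiefer}. Passing to the cone measure multiplies the expectation by $(1+1/d)^d$ for every $L$. So we may assume that $L$ is the unit ball. For independent standard Gaussian vectors $G_i$ we then have
\[
\E\abs{\det(Y_1,\ldots,Y_d)}=\frac{\E\abs{\det(G_1,\ldots,G_d)}}{(\E\norm{G_1}_2)^d}\ge\frac{2^{d/2}\,\Gamma(\frac{d+1}2)}{\sqrt\pi\,d^{d/2}}.
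\]
Now use $\abs L=\pi^{d/2}/\Gamma(\frac d2+1)$ and $\Gamma(\frac{d+1}2)\Gamma(\frac d2+1)=2^{-d}\sqrt\pi\,d!$.
\end{proof}

For a bounded convex set $U$ of positive volume, define
\[
M_U\coloneqq\frac1{\abs U}\int_Uzz^{\mathsf T}\de z,\qquad[y]_U\coloneqq\ip{M_U^{-1}y}{y}^{1/2}.
\]
The following facts are needed only for the lower bounds.

\begin{lemma}\label{lem:inertia}
Let $U\subset\R^n$ be a bounded convex set of positive volume.
\begin{itemize}
\item[(a)] If $V\subset U$ is convex and $\abs V\ge\abs U/2$, then $cM_U\le M_V\le2M_U$.
\item[(b)] For every $s>0$, $\abs{\{z\in U:[z]_U>C(\sqrt n+s)\}}\le e^{-s}\abs U$.
\item[(c)] If $0\in\overline U$, then $(\det M_U)^{1/2}\le C^n\abs U$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bound in (a) is clear. The lower bound holds because $\P(Z^2\le c\,\E Z^2)\le1/4$ for every real random variable $Z$ with a log-concave density.

Let $b$ and $\Sigma$ be the barycentre and the covariance matrix of $U$. Then $M_U=\Sigma+bb^{\mathsf T}$, and so $[z]_U\le\norm{\Sigma^{-1/2}(z-b)}_2+1$. Paouris' inequality \cite{Paouris} states that $\P(\norm Z_2\ge Cr\sqrt n)\le e^{-r\sqrt n}$ for $r\ge1$ and every isotropic log-concave vector $Z$. This gives (b).

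Finally, $\det M_U=L_U^{2n}\abs U^2(1+\norm{\Sigma^{-1/2}b}_2^2)$. Here $L_U\le C$ by \cite{KL}. Moreover $\norm{\Sigma^{-1/2}b}_2\le n+1$, since a convex body with identity covariance lies within distance $n+1$ of its barycentre. This gives (c).
\end{proof}

\subsection{Caps and their rims}

From now on $K$ is regular and $\mu\coloneqq\mu_K$. For $\xi\ne0$ let $H_\xi\coloneqq\{x:\ip x\xi=1\}$ and
\[
S_\xi\coloneqq\{x\in K:\norm x_K<\ip x\xi\},\qquad T(\xi)\coloneqq\abs{S_\xi}=\mu(\{x:\ip x\xi>1\}).
\]
The set $S_\xi$ is the sector of $K$ over the boundary cap cut off by $H_\xi$. It is convex, because $\norm{\,\cdot\,}_K-\ip\cdot\xi$ is a convex function.

Suppose that $T(\xi)>0$, that is, $h_K(\xi)>1$. Put $Q_r\coloneqq H_\xi\cap rK$ and define
\[
A(\xi)\coloneqq\frac{\abs{Q_1}}{\norm\xi_2},\qquad
\sigma(\xi)\coloneqq\frac1{n-1}\,\frac{\de}{\de r}\log\abs{Q_r}\Big|_{r=1},\qquad
\theta(\xi)\coloneqq\Bigl(1-\frac1{h_K(\xi)}\Bigr)\sigma(\xi).
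\]
The cone $\conv(\{0\}\cup Q_1)$ has volume $A(\xi)/n$. We shall see in Lemma \ref{lem:rim} that $\theta(\xi)$ measures how well the cone measure is spread along the rim $H_\xi\cap\partial K$.

\begin{lemma}\label{lem:caps}
Let $T(\xi)>0$, and omit the argument $\xi$.
\begin{itemize}
\item[(a)] One has $A/n\le T$. If $T<p_K$, then $T\le A/n+A/\log(p_K/T)$.
\item[(b)] One has $\sigma\ge1/3$.
\item[(c)] For every $u>0$, $T((1+u)\xi)-T\le(e^{nu\sigma}-1)\,T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ and $\Phi$ be the density and the distribution function of $\ip\cdot\xi$ under the uniform distribution on $K$. Both $\Phi$ and $1-\Phi$ are log-concave. We have $A=g(1)$ and $T=A/n+1-\Phi(1)$. Hence (a) follows from
\[
\frac{g(1)}{1-\Phi(1)}\ge\log\frac{1-\Phi(0)}{1-\Phi(1)}\ge\log\frac{p_K}T.
\]
Next, $\abs{Q_r}=\norm\xi_2\,r^{n-1}g(1/r)$, so $\sigma=1-g'(1)/((n-1)g(1))$. As $n\ge3$, part (b) follows from
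\[
\frac{g'(1)}{g(1)}\le\frac{g(1)}{\Phi(1)}\le\log\frac{\Phi(1)}{\Phi(0)}\le\log3.
\]
If $x\in S_{(1+u)\xi}\setminus S_\xi$, then $0<\ip x\xi\le1$, and $x/\ip x\xi$ lies in $Q_{1+u}$ but not in the relative interior of $Q_1$. By the Brunn--Minkowski inequality, $\abs{Q_r}^{1/(n-1)}$ is concave on its support. Therefore
\[
T((1+u)\xi)-T\le\frac{\abs{Q_{1+u}}-\abs{Q_1}}{n\norm\xi_2}\le\frac An\bigl((1+u\sigma)^{n-1}-1\bigr),
\]
which proves (c).
\end{proof}

Almost every tuple $\x=(x_1,\ldots,x_n)\in(\partial K)^n$ is linearly independent, and we consider only such tuples. Let $a_1,\ldots,a_n$ be the dual basis, so that $a_i(x_j)=\delta_{ij}$. The hyperplane through the points is $H_{\xi(\x)}$, where $\xi(\x)\coloneqq a_1+\dots+a_n$. We write $S,T,A,\theta$ for the objects attached to $\xi(\x)$, and we put
\[
D\coloneqq\abs{\det(x_1,\ldots,x_n)},\qquad T_i^\pm\coloneqq\abs{S\cap\{\pm a_i>0\}}.
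\]

Let $\rho_\xi$ be the probability measure on $H_\xi\cap\partial K$ whose density with respect to $(n-2)$-dimensional Hausdorff measure is proportional to $\ip x{v(x)}/\sin\angle(v(x),\xi)$. Here $v(x)$ is the outer unit normal of $K$. Recall that $\mu$ has density $\ip x{v(x)}/n$ on $\partial K$. Z\"ahle's Blaschke--Petkantschin formula for surfaces (\cite{Zaehle}, see also \cite[Lemma 2.1]{RSW}) therefore says that
\begin{equation}\label{eq:zaehle}
\text{under $\mu^{\otimes n}$, the law of $\x$ given $\xi(\x)=\xi$ is proportional to }D\cdot\rho_\xi^{\otimes n}.
\end{equation}

\begin{lemma}\label{lem:rim}
Let $T(\xi)>0$ and $\epsilon\in(0,1)$. Under the conditional law in \eqref{eq:zaehle}, with probability at least $1-\epsilon$,
\[
\frac D{n!}\,\max_{i}\,\sup_S\abs{a_i}\ge\frac{\epsilon\,\theta A}{n^2\beta_n}.
\]
\end{lemma}

\begin{proof}
Put $d\coloneqq n-1$. Let $z$ minimize $\norm{\,\cdot\,}_K$ on $H_\xi$. Then $z\in S_\xi$ and $\delta\coloneqq1-\norm z_K=1-1/h_K(\xi)$. Write the rim as $\{z+r(u)u\}$, where $u$ runs through the unit sphere of $\xi^\perp$. Let $k(u)$ be the derivative of $r\mapsto\norm{z+ru}_K$ at $r(u)$. By convexity,
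\[
w(u)\coloneqq\frac{\delta}{r(u)k(u)}\in(0,1].
\]
The gradient of $\norm{\,\cdot\,}_K$ at $x\in\partial K$ is $v(x)/\ip x{v(x)}$. So the density of $\rho_\xi$ is inversely proportional to the length of the gradient of $\norm{\,\cdot\,}_K$ within $H_\xi$. By the coarea formula in polar coordinates, $\rho_\xi$ is proportional to $r^{d-1}k^{-1}\de u=\delta^{-1}wr^d\de u$, and
\[
\frac1\delta\int wr^d\de u=\frac{\de}{\de s}\abs{Q_s}\Big|_{s=1}=d\,\sigma\abs{Q_1}.
\]
Thus the star body $L\subset\xi^\perp$ with radial function $w^{1/d}r$ has volume $\theta\abs{Q_1}$. Moreover, if $y$ has law $\rho_\xi$, then $w^{1/d}(y-z)$ has law $\mu_L$. Let $y_1,\ldots,y_d$ be independent with law $\rho_\xi$. Since $w\le1$, Lemma \ref{lem:busemann} yields
\begin{equation}\label{eq:J}
J\coloneqq\E\abs{\det(y_1,\ldots,y_d,z)}=\frac{\E\abs{\det\nolimits_{\xi^\perp}(y_1-z,\ldots,y_d-z)}}{\norm\xi_2}\ge\frac{(n-1)!\,\theta A}{\beta_n}.
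\end{equation}

Put $\psi(x)\coloneqq\E\abs{\det(y_1,\ldots,y_d,x)}$. This is a seminorm, and $\int\psi\de\rho_\xi=\int D\de\rho_\xi^{\otimes n}$. From $z=\sum_ia_i(z)x_i$ we get $J\le\max_i\abs{a_i(z)}\sum_i\psi(x_i)$. On the event $\{D\max_i\abs{a_i(z)}\le\epsilon J/n\}$ we therefore have $D\le\frac\epsilon n\sum_i\psi(x_i)$. Integrating against $\rho_\xi^{\otimes n}$ shows that this event has conditional probability at most $\epsilon$. The claim follows from \eqref{eq:J} and $z\in S$.
\end{proof}

\section{A resampling estimate for the cone measure}\label{sec:resample}

To use Lemma \ref{lem:rim} we need a lower bound for $\theta$ and an upper bound for $\sup_S\abs{a_i}$. Neither holds for all tuples. We show that suitable versions hold for most choices of the last point, whatever the first $n-1$ points are.

Fix $t\in(0,p_K)$. A Borel set $\mathcal B$ of tuples with $T\le t$ is called \emph{$\epsilon$-thin} if
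\[
\mu(\{y\in E:(x_1,\ldots,x_{n-1},y)\in\mathcal B\})\le\epsilon t
\]
for all linearly independent $x_1,\ldots,x_{n-1}\in\partial K$ and both open half-spaces $E$ bounded by their span.

\begin{proposition}\label{prop:thin}
Let $\eta\in(0,1/2)$. Outside a $13\eta$-thin set, every tuple with $T\le t$ has the following properties:
\begin{itemize}
\item[(a)] $T_n^+\ge\eta t$;
\item[(b)] $\sup_S\abs{a_n}\le n^2/\eta^2$;
\item[(c)] if $T_n^-\ge\eta^2t$, then $\theta\ge\eta^4/(16n^2)$;
\item[(d)] $[x_n]_S\le C(\sqrt n+\log(1/\eta))$.
\end{itemize}
\end{proposition}

We first describe the hyperplanes through a fixed $R=(x_1,\ldots,x_{n-1})$. Let $a\coloneqq\pm\det(x_1,\ldots,x_{n-1},\cdot\,)$, with the sign chosen so that $E=\{a>0\}$. Fix $\xi_0$ with $\ip{x_i}{\xi_0}=1$ for $i<n$. For $\lambda\in\R$ put
\[
\xi_\lambda\coloneqq\xi_0+\lambda a,\qquad S_\lambda\coloneqq S_{\xi_\lambda},\qquad S_\lambda^\pm\coloneqq S_\lambda\cap\{\pm a>0\},\qquad\tau^\pm(\lambda)\coloneqq\abs{S_\lambda^\pm}.
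\]
The convex sets $S_\lambda^+$ increase with $\lambda$, and the sets $S_\lambda^-$ decrease. The functions $\tau^\pm$ are continuous, since $\mu$ vanishes on hyperplanes. Each tends to $0$ at one end of $\R$ and to a limit of at least $p_K$ at the other.

For $y\in E\cap\partial K$ let $\lambda(y)\coloneqq(1-\ip y{\xi_0})/a(y)$. The tuple $(R,y)$ has $\xi=\xi_{\lambda(y)}$, $a_n=a/a(y)$ and $T_n^\pm=\tau^\pm(\lambda(y))$. Also, $y\in S_\lambda^+$ if and only if $\lambda(y)<\lambda$. So $\tau^+$ is the distribution function of $\lambda(y)$ on $E$, and
\begin{equation}\label{eq:uniform}
\mu(\{y\in E:\tau^+(\lambda(y))\in[s,s']\})\le s'-s\qquad\text{for all }s\le s'.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
Fix $R$ and $E$, and consider the points $y\in E\cap\partial K$ with $T(R,y)\le t$. We discard four sets of such points, of total measure at most $13\eta t$.

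(a) By \eqref{eq:uniform}, this fails on a set of measure at most $\eta t$, which we discard.

(b) Let $U$ be the union of the sets $S_\lambda^+$ with $\tau^+(\lambda)\le t$. It is convex and has volume $t$. By \eqref{eq:uniform}, almost every $y$ under consideration has $\tau^+(\lambda(y))<t$, so the segment $(0,y]$ lies in $U$. Put $s\coloneqq\sup_Ua$. By Lemma \ref{lem:slab}(a), the points with $a(y)\le\eta s/n$ have measure at most $\eta t$, and we discard them. For the others, Lemma \ref{lem:slab}(b) and property (a) give
\[
\sup_S\abs a\le\frac n\eta\sup_Sa\le\frac n\eta\,s\le\frac{n^2}{\eta^2}\,a(y).
\]

(c) Put $\gamma\coloneqq\eta^2$ and $\lambda^*\coloneqq\max\{\lambda:\tau^-(\lambda)\ge\gamma t\}$. Discard the points with
\[
\tau^+(\lambda(y))\in[\tau^+(\lambda^*)-\gamma t,\ \tau^+(\lambda^*)].
\]
They have measure at most $\gamma t\le\eta t$. Let $y$ be a remaining point with $T_n^-\ge\gamma t$, and write $\xi=\xi_{\lambda(y)}$. Then $\lambda(y)\le\lambda^*$, so there is $\lambda'\in(\lambda(y),\lambda^*]$ with $\tau^+(\lambda')=\tau^+(\lambda(y))+\gamma t$. The sector $S'\coloneqq S_{\lambda'}$ satisfies
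\begin{equation}\label{eq:neighbour}
\abs{S'}\le2t,\qquad\abs{S'\setminus S}\ge\gamma t,\qquad\abs{S'\cap\{a<0\}}\ge\gamma t.
\end{equation}
Let $h\coloneqq h_K(\xi)-1$, so that $\theta=\sigma h/(1+h)$. The functional $b\coloneqq\xi-\xi_{\lambda'}$ is a negative multiple of $a$. For $z\in S'$,
\[
b(z)\le h_K(\xi)\norm z_K-\norm z_K\le h.
\]
Hence Lemma \ref{lem:slab}(b) and \eqref{eq:neighbour} give $\sup_{S'}\abs b\le\kappa\coloneqq2nh/\gamma$.

If $\kappa>1/2$, then $h>\gamma/(4n)$, and Lemma \ref{lem:caps}(b) gives $\theta\ge\gamma/(24n)\ge\gamma^2/(16n^2)$.

If $\kappa\le1/2$, then every $z\in S'\cap\partial K$ satisfies $\ip z\xi>1-\kappa\ge1/(1+2\kappa)$. Thus $S\cup S'\subset S_{(1+2\kappa)\xi}$. By \eqref{eq:neighbour} and Lemma \ref{lem:caps}(c), $\gamma\le e^{2n\kappa\sigma}-1$. Hence $2n\kappa\sigma\ge\gamma/2$, that is, $h\sigma\ge\gamma^2/(8n^2)$. Since $h\le1$, we again obtain $\theta\ge\gamma^2/(16n^2)$.

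(d) By (a), $\lambda(y)$ lies in the compact set $I\coloneqq\{\lambda:\eta t\le\abs{S_\lambda}\le t\}$. The function $\tau^+-\tau^-$ is non-decreasing and maps $I$ into $[-t,t]$. Its increment between $\lambda$ and $\lambda'$ equals $\abs{S_\lambda\triangle S_{\lambda'}}$. So $I$ is covered by at most $5/\eta$ non-empty compact sets $I_j\subset I$ such that $\abs{S_\lambda\triangle S_{\lambda'}}\le\eta t/2$ for $\lambda,\lambda'\in I_j$.

Let $U_j\coloneqq S_{\max I_j}$. Almost every $y$ with $\lambda(y)\in I_j$ lies in $U_j$. For such $y$, the set $S\cap U_j$ has at least half the volume of both $S$ and $U_j$, so $[y]_S\le C[y]_{U_j}$ by Lemma \ref{lem:inertia}(a). By homogeneity,
\[
\mu(\{y\in U_j:[y]_{U_j}>2r\})\le2\,\abs{\{z\in U_j:[z]_{U_j}>r\}}.
\]
For $r=C(\sqrt n+2\log(1/\eta))$, Lemma \ref{lem:inertia}(b) bounds the right-hand side by $2\eta^2t$. Summing over $j$, we discard a further set of measure at most $10\eta t$.
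\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{sec:proofsym}

We treat both hulls together. Let $m=2$ for the symmetric hull on a symmetric body, and $m=1$ for the ordinary hull. For $N\ge n$ put $\omega\coloneqq(1-mT)^{N-n}$ and
\[
F_N\coloneqq m^n\binom Nn\int\omega\de\mu^{\otimes n},\qquad V_N\coloneqq m^n\binom Nn\int\frac D{n!}\,\omega\de\mu^{\otimes n}.
\]
As in \cite{RS}, $\omega$ is the probability that no other generating point lies beyond $H_{\xi(\x)}$. So for $m=2$ we have $F_N=\E f_{n-1}(K_N)$ and $V_N=\E\abs{K_N}$. For $m=1$, $V_N$ is the expected volume of $\conv\{0,X_1,\ldots,X_N\}$, and $F_N$ is the expected number of its facets that miss the origin. In both cases $V_N$ is non-decreasing in $N$ and at most $1$.

Call $N$ \emph{admissible} if $m=2$ and $N>n$, or if $m=1$ and $N\ge17n$.

\begin{proposition}\label{prop:ratio}
Let $K$ be regular and $N$ admissible.
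\begin{itemize}
\item[(a)] If $F_{N-1}\le F_N$, then $F_N\le n^C\beta_nNV_N$.
\item[(b)] One has $F_N\ge(cn)^{n/2}NV_N$.
\item[(c)] If $K$ is a ball, then $F_N\ge n^{-C}\beta_nNV_N$.
\end{itemize}
\end{proposition}

For the proof, let $\Pi$ and $\Pi'$ be the probability measures proportional to $\omega\,\mu^{\otimes n}$ and $D\omega\,\mu^{\otimes n}$. They describe a typical facet and a facet weighted by the volume of its cone. Both are invariant under permutations of the points, and
\begin{equation}\label{eq:ratio}
\frac{V_N}{F_N}=\int\frac D{n!}\de\Pi,\qquad\frac{F_N}{V_N}=\int\frac{n!}D\de\Pi'.
\end{equation}
We take
\[
t\coloneqq\frac{2n}{m(N+n)},\qquad\ell\coloneqq\frac1{12nN}.
\]
Then $1-mt=(N-n)/(N+n)$, and $t\le1/9$ if $m=1$. It follows that
\begin{equation}\label{eq:t}
\frac1N\le t\le\frac{2n}N,\qquad1-mt\ge\frac1{3n},\qquad t+\ell<p_K,\qquad\log\frac{p_K}t\ge\frac1{3n}.
\end{equation}

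\begin{lemma}\label{lem:palm}
Let $N$ be admissible.
\begin{itemize}
\item[(a)] One has $\Pi'(T\le t)\ge1/2$. If $F_{N-1}\le F_N$, then also $\Pi(T\le t)\ge1/2$.
\item[(b)] An $\epsilon$-thin set has probability at most $Cn^5\epsilon$ under both $\Pi$ and $\Pi'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have
\[
\frac{F_{N-1}}{F_N}=\frac{N-n}N\int\frac{\de\Pi}{1-mT}.
\]
If this is at most $1$, then $mT/(1-mT)$ has $\Pi$-expectation at most $n/(N-n)$. Since $mt/(1-mt)=2n/(N-n)$, Markov's inequality gives the claim for $\Pi$. The same argument applies to $\Pi'$, because $V_{N-1}\le V_N$.

(b) Fix $R$ and $E$ as in Section \ref{sec:resample}, and let $y\in E\cap\partial K$ satisfy $T(R,y)\le t$. By \eqref{eq:t} there is $\lambda'$ with $\tau^+(\lambda')=\tau^+(\lambda(y))+\ell$. The set
\[
W\coloneqq\{y'\in E\cap\partial K:\lambda(y)\le\lambda(y')<\lambda'\}
\]
has measure $\ell$. As $\tau^-$ is non-increasing, $T(R,y')\le T(R,y)+\ell$ on $W$. Since $m\ell/(1-mt)\le1/(2N)$, it follows that $\omega(R,y')\ge\omega(R,y)/2$ on $W$. Hence
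\[
\omega(R,y)\le\frac2\ell\int\omega(R,y')\de\mu(y').
\]
The convex set $S_{\lambda'}^+$ has volume at most $2t$ and contains $(0,y']$ for all $y'\in W$, including $y$. By Lemma \ref{lem:slab}(a), at least half of $W$ satisfies $a(y')\ge\ell a(y)/(4nt)$. Since $D(R,\cdot)=\abs a$, we obtain
\[
(D\omega)(R,y)\le\frac{16nt}{\ell^2}\int(D\omega)(R,y')\de\mu(y').
\]
Integrate these two bounds over the section of the thin set, which has measure at most $2\epsilon t$, and then over $R$. The two probabilities are at most $4\epsilon t/\ell$ and $32n\epsilon(t/\ell)^2$, and $t/\ell\le24n^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Let $\eta\coloneqq c_0n^{-6}$, where $c_0\le1/8$ is a small absolute constant. Let $\mathcal G$ be the set of tuples with $T\le t$ that satisfy (a)--(d) of Proposition \ref{prop:thin} for every index $i$ in place of the last one. By permutation invariance and Lemma \ref{lem:palm}(b), the set $\{T\le t\}\setminus\mathcal G$ has probability at most $Cn^6\eta\le1/8$ under both measures. Thus $\Pi'(\mathcal G)\ge3/8$, and $\Pi(\mathcal G)\ge3/8$ if $F_{N-1}\le F_N$.

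(a) The weight $\omega$ depends only on $\xi(\x)$, so \eqref{eq:zaehle} also holds under $\Pi$. Hence, with $\Pi$-probability at least $1/4$, a tuple lies in $\mathcal G$ and satisfies the inequality of Lemma \ref{lem:rim} with $\epsilon=1/8$. Consider such a tuple. By Lemma \ref{lem:caps}(a) and \eqref{eq:t},
\[
A\ge\frac T{4n}\ge\frac{\eta t}{4n}.
\]
Suppose first that $T_i^-<\eta^2t$ for all $i$. The simplex $\conv\{0,x_1,\ldots,x_n\}$ is the part of the cone $\conv(\{0\}\cup Q_1)\subset\overline S$ on which all $a_i$ are non-negative. Therefore
\[
\frac D{n!}\ge\frac An-\sum_{i=1}^nT_i^-\ge\frac{\eta t}{4n^2}-n\eta^2t\ge\frac{\eta t}{8n^2}.
\]
Otherwise $\theta\ge\eta^4/(16n^2)$ by property (c). Then Lemma \ref{lem:rim} and property (b) give
\[
\frac D{n!}\ge\frac{\eta^2}{n^2}\cdot\frac{\theta A}{8n^2\beta_n}\ge\frac{\eta^7t}{512\,n^7\beta_n}.
\]
In both cases $D/n!\ge n^{-C}/(\beta_nN)$. The first identity in \eqref{eq:ratio} proves (a).

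(b) On $\mathcal G$, Hadamard's inequality, Lemma \ref{lem:inertia}(c) and property (d) give
\[
D\le(\det M_S)^{1/2}\prod_{i=1}^n[x_i]_S\le(C\sqrt n)^n\,t,
\]
because $\log(1/\eta)\le C\sqrt n$. By \eqref{eq:ratio} and \eqref{eq:t},
\[
\frac{F_N}{V_N}\ge\frac38\,\frac{n!}{(C\sqrt n)^n\,t}\ge(cn)^{n/2}N.
\]

(c) Put $d\coloneqq n-1$, and let $\kappa_d$ be the volume of the $d$-dimensional unit ball. Now $\rho_\xi$ is the uniform measure on a sphere. Replace $x_n$ by its mean, which is the centre of that sphere. Jensen's inequality and Lemma \ref{lem:busemann} then give $\int D\de\rho_\xi^{\otimes n}\ge d!\,A/\beta_d$. On the other hand,
\[
\int D^2\de\rho_\xi^{\otimes n}=n!\,\det\int xx^{\mathsf T}\de\rho_\xi(x)=\frac{n!\,A^2}{d^d\kappa_d^2}.
\]
Stirling's formula gives $d^{-d}\kappa_d^{-2}\le Cd\,(2\pi e)^{-d}\le Cd\cdot d!/\beta_d^2$. By \eqref{eq:zaehle}, the conditional expectation of $n!/D$ given $\xi$ under $\Pi'$ is therefore
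\[
n!\,\frac{\int D\de\rho_\xi^{\otimes n}}{\int D^2\de\rho_\xi^{\otimes n}}\ge\frac{\beta_d}{Cd\,A}.
\]
With $\Pi'$-probability at least $1/2$ we have $A\le nT\le2n^2/N$. Since $\beta_d\ge c\beta_n/\sqrt n$, the claim follows from \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Take $m=2$. Parts (b) and (c) are contained in Proposition \ref{prop:ratio}. For (a), choose $k\in\{n,\ldots,N\}$ for which $F_k$ is largest. If $k>n$, then Proposition \ref{prop:ratio}(a) applies to $k$. If $k=n$, then $F_n=2^n\le\beta_nV_n$ by Lemma \ref{lem:busemann}. In either case
\[
F_N\le F_k\le n^C\beta_n\,kV_k\le n^C\beta_n\,NV_N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
Let $K$ be any symmetric convex body of volume one. By Theorem \ref{thm:sym} it suffices to show that
\begin{equation}\label{eq:volume}
(cq/n)^{n/2}\le\E\abs{K_N}\le(Cq/n)^{n/2}.
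\end{equation}
By \cite[Lemma 4.1(a)]{PTT}, which builds on \cite{DGG}, there is an absolute constant $c_1$ such that $\abs{K_N}\ge(cq/n)^{n/2}$ with probability at least $1-e^{-n}$ whenever $N\ge c_1n$. For $N<c_1n$ the number $q$ is bounded, and $\E\abs{K_N}\ge2^n/\beta_n$ by Lemma \ref{lem:busemann}. This proves the lower bound.

For the upper bound we may assume that $p\coloneqq\log(2eN/n)\le n$, since otherwise $\abs{K_N}\le1$ suffices. Then $1\le p\le3q$. Following the idea of \cite{DGT}, we compare $K_N$ with the $L_p$-centroid body $Z$, defined by $h_Z(u)=\norm{\ip\cdot u}_{L^p(K)}$. By \cite{Paouris} and \cite{KL},
\[
\abs Z^{1/n}\le CL_K\sqrt{p/n}\le C\sqrt{q/n}.
\]
Let $h_Z(u)=1$. Borell's lemma gives $\norm{\ip\cdot u}_{L^k(K)}\le C\max\{1,k/p\}$ for $k\ge1$. Passing to $\mu_K$ multiplies this norm by $(1+k/n)^{1/k}\le2$. Expanding the exponential, we find that $\E\exp(cp\abs{\ip{X_1}u})\le e^p$ for a small absolute constant $c$.

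Let $K_N'$ be the set of all sums $\sum_{j=1}^ns_jX_{i_j}$ with $i_1<\dots<i_n$ and $\abs{s_j}\le1/n$. Triangulate $K_N$ into simplices with one vertex at the origin and the others among the $\pm X_i$. At least the proportion $n!/n^n\ge e^{-n}$ of each simplex lies in $K_N'$, so $\abs{K_N}\le e^n\abs{K_N'}$.

Given $x\in\R^n$, choose $u$ with $h_Z(u)=1$ and $\ip xu=\norm x_Z$. If $x\in K_N'$, then $\sum_j\abs{\ip{X_{i_j}}u}\ge n\norm x_Z$ for one of the $\binom Nn\le e^{np}$ index sets. By Markov's inequality,
\[
\P(x\in K_N')\le\min\bigl\{1,e^{np(2-c\norm x_Z)}\bigr\}\le e^{n(2-c\norm x_Z)}.
\]
Integration over $x$ gives $\E\abs{K_N'}\le e^{2n}n!\,(cn)^{-n}\abs Z\le C^n\abs Z$, which proves \eqref{eq:volume}.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{sec:proofgen}

In this section $m=1$. We first express the facet bound as a small-cap estimate.

\begin{lemma}\label{lem:tail}
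For every regular $K$ and every $s>0$, one has $\mu^{\otimes n}(T\le s)\le n^C\beta_n\,s^{n-1}$.
\end{lemma}

\begin{proof}
Given $N\ge n$, choose $k\in\{n,\ldots,N\}$ for which $F_k$ is largest. If $k\ge17n$, then Proposition \ref{prop:ratio}(a) applies to $k$. Otherwise $F_k\le\binom{17n}n\le(17e)^n\le C\beta_n$. So $F_N\le n^C\beta_nN$ for all $N\ge n$. Averaging over a Poisson variable $N$ with mean $\lambda$ gives
\[
\frac{\lambda^n}{n!}\int e^{-\lambda T}\de\mu^{\otimes n}=\sum_{N\ge n}e^{-\lambda}\frac{\lambda^N}{N!}F_N\le n^C\beta_n\lambda.
\]
Now take $\lambda=n/s$, and use Markov's inequality together with $n!\le e\sqrt n\,(n/e)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
(a) The expected number of facets of $P_N$ that have the origin on their inner side is at most
\[
\binom Nn\Lambda^n\int\Bigl(1-\frac T\Lambda\Bigr)^{N-n}\de\mu^{\otimes n}
=\binom Nn\Lambda^n(N-n)\int_0^1\mu^{\otimes n}(T\le\Lambda s)\,(1-s)^{N-n-1}\de s.
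\]
By Lemma \ref{lem:tail} and the beta integral, this is at most $\Lambda^{2n-1}n^C\beta_nN/n$.

For any other facet, the remaining $N-n$ points lie in a half-space that misses the origin. Such a half-space has $\nu$-measure at most $1-1/(3\Lambda)$. By the binomial theorem, the expected number of these facets is at most
\[
\binom Nn\Bigl(1-\frac1{3\Lambda}\Bigr)^{N-n}\le(3\Lambda)^n\le\Lambda^n\beta_n.
\]

(b) This follows from Proposition \ref{prop:ratio}(b), since $\E f_{n-1}(P_N)\ge F_N$ and $V_N\ge\E\abs{P_N}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delaunay}]
Let $n\coloneqq d+1$ and translate $\Omega$ so that it is centred. On each compact subset of the interior of $\Omega$, the function $\varphi$ agrees with a Lipschitz convex function on $\Omega$. By Fatou's lemma we may therefore assume that $\varphi$ is Lipschitz. For small $\epsilon\ge0$ consider the convex body
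\[
K^\epsilon\coloneqq\{(y,s)\in\Omega\times\R:\abs s\le1-\epsilon\varphi(y)\}.
\]
Let $\mu^\epsilon$ be its cone measure with respect to its barycentre. The map $\Psi_\epsilon(y,s)\coloneqq(y,s(1-\epsilon\varphi(y)))$ takes $\partial K^0$ onto $\partial K^\epsilon$. Since $\varphi$ is Lipschitz and the barycentres tend to $0$, the pull-back of $\mu^\epsilon$ under $\Psi_\epsilon$ converges to $\mu^0$ in total variation as $\epsilon\to0$.

Let $\Xi^\epsilon$ be a Poisson process with intensity measure $2nN\mu^\epsilon$. On the base $\Omega\times\{-1\}$, the measure $\mu^0$ is uniform with total mass $1/(2n)$. So the points of $\Xi^0$ on the base form the process in the statement. Let $Y$ be the number of $d$-dimensional cells of their subdivision.

The map $\Psi_\epsilon$ lifts these points to the graph of $-1+\epsilon\varphi$. Almost surely, all other points of $\Xi^0$ have last coordinate greater than $-1$. Hence, for small $\epsilon$, each cell lifts to a $d$-dimensional face of $\conv\Psi_\epsilon(\Xi^0)$, and $Y\le1+f_{n-1}(\conv\Psi_\epsilon(\Xi^0))$. The term $1$ covers the case of a hull with empty interior. For every $M>0$, Fatou's lemma, the convergence in total variation and Theorem \ref{thm:gen}(a) give
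\[
\E\min\{Y,M\}\le1+\liminf_{\epsilon\to0}\E\min\{f_{n-1}(\conv\Xi^\epsilon),M\}\le1+2n^{C+1}\beta_nN.
\]
Letting $M\to\infty$ and using $\beta_n\le C\sqrt d\,\beta_d$ completes the proof.
\end{proof}

\end{document}
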